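# The Value of Predicting Service Times in Timely Offloading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile device can process status updates locally, or pay a price $\lambda$ to have a mobile edge cloud (MEC) process a fresh update in one slot. We ask how much perfect predictions of the local service times can reduce the sum of the average age of information (AoI) and the offloading cost. We assume that the inputs of different slots have i.i.d. service times with a known, arbitrary distribution, and that local processing can be aborted only by offloading. We prove that the best fixed timeout, which uses no predictions, is within a factor $e/(e-1)$ of every scheduler that knows the service time of the current input. No policy without predictions has a better worst-case guarantee. Knowing the service times of all future inputs is worth more: the largest gain over all distributions is a factor $(\frac12+o(1))\ln\lambda$ as $\lambda\to\infty$. For $\lambda\ge1$ and a lookahead of $w$ slots, the largest gain is $\Theta(1+\min\{w/\sqrt\lambda,\ln\lambda\})$.

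## I. Introduction

Mobile devices often run machine learning models to keep a monitor informed about their surroundings. The running time of a model can vary with its input, and a slow computation leaves the monitor with stale information. The device can abandon such a computation and pay for a fresh result from a mobile edge cloud (MEC). It could also try to predict which inputs will be slow. Before building a predictor, a designer would like to know how much a perfect one could save.

We study this question in the model of Sathyavageeswaran, Yates, Sarwate and Mandayam [1], where the cost is the age of information (AoI) plus a price $\lambda$ per use of the MEC. For geometric service times, they show that an optimal policy has an age threshold that depends on the elapsed service. They also observe numerically that a fixed timeout, called the *service threshold policy*, performs almost as well, and they ask for a proof. Their scheduler learns a service time only when the computation finishes.

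Related work has mostly kept this restriction. Aborting and restarting updates has been studied by Arafa et al. [2] and by Banerjee and Ulukus [3]. Li et al. [4] derive optimality equations for costly preemption with general service times, and show that constant thresholds are optimal for exponential service. Akar and Telek [5] analyze age thresholds for choosing between edge and cloud servers. From a competitive perspective, the constant $e/(e-1)$ comes from ski rental [6], and it appears for costly status updates that need no processing [7], [8], [9]. Comparing a single threshold with a better informed decision maker goes back to prophet inequalities [10]. Spencer et al. [11] study the value of lookahead in queueing. These results do not cover our problem, in which an abort shifts the sampling times of later updates and a slow completion raises the age during the next computation.

In this work, we let the service times of the inputs in different slots be i.i.d. with any known distribution. We show that knowing the current service time gains at most a factor $e/(e-1)\approx1.582$ over the best service threshold, and that this constant is sharp. In particular, the service threshold policy is within this factor of the optimal policy of [1], and the guarantee extends to every service distribution. Unlike in [7], no constant guarantee holds against a scheduler that knows the entire future: the worst-case ratio is $(\frac12+o(1))\ln\lambda$. We also find the order of the worst-case ratio for every lookahead. It stays bounded as long as the lookahead is $O(\sqrt\lambda)$ slots.

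## II. System Model and Problem Formulation

**Notation.** Let $\mathbb N=\{1,2,\ldots\}$, $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. We write $c=e/(e-1)$ and $\alpha=c-1\in(0.5819,0.5820)$.

Time is divided into slots $n=0,1,\ldots$. An update sampled in slot $n$ would need $Z_n$ slots of local service. The $Z_n$ are i.i.d. copies of a random variable $Z$ with distribution $F$ on $\mathbb N$. We make no moment assumptions.

The state is $(a_n,z_n)$, where $a_n$ is the age at the monitor and $z_n$ is the service that the current update has received. The initial state is $(1,0)$. The action $u_n=0$ continues local processing. The action $u_n=1$ aborts it and sends a fresh update to the MEC, which takes one slot. A new update is sampled after each delivery. Thus
$$
(a_{n+1},z_{n+1})=\begin{cases}(1,0)&u_n=1,\\ (z_n+1,0)&u_n=0,\ Z_{n-z_n}=z_n+1,\\ (a_n+1,z_n+1)&\text{otherwise.}\end{cases}\tag{1}
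$$

### A. Scheduler with predictions

Every policy knows $F$ and $\lambda$ and may use an independent random seed. A *blind* policy observes only the states. For geometric $F$, this is the model of [1]. A policy with *lookahead* $w\in\{0,1,\ldots,\infty\}$ also observes $Z_0,\ldots,Z_{n+w}$ before choosing $u_n$. Lookahead $0$ describes a perfect predictor applied to the current input.

### B. Problem Formulation

The average cost of a policy is
$$
\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{n=0}^{N-1}\left(a_n+\tfrac12+\lambda u_n\right).\tag{2}
$$
Let $V_{\rm b}$ and $V_w$ be its infima over blind policies and over policies with lookahead $w$. Then $V_{\rm b}\ge V_0\ge V_w\ge V_\infty\ge3/2$.

A *cycle* begins in each slot with $z_n=0$. A cycle that begins in slot $n$ with age $Y$ lasts $L\le Z_n$ slots and costs
$$
YL+L^2/2+\lambda\mathbf 1\{\text{offloaded}\}.\tag{3}
$$
If it is offloaded, the next cycle begins with age $1$. Otherwise $L=Z_n$ and the next cycle begins with age $Z_n$.

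When we consider only the first $N$ slots, we cut the last cycle at time $N$ and count it as offloaded. This overstates the total cost by at most $\lambda$, which does not affect (2). To compare the average cost with a number $g>0$, we use
$$
\phi(x)=x^2/2-gx\ \ge\ -g^2/2 .
$$

## III. Heuristic Policies

We begin with two simple policies, one blind and one with lookahead.

### A. Service Threshold Policy

This policy offloads in the $T$th slot of a cycle if the cycle lasts that long. In the notation of [1], $T=z^*+1$. Define
$$
m(t)=\mathbb E[Z\wedge t],\qquad s(t)=\tfrac12\mathbb E[(Z\wedge t)^2],\qquad p_T=\Pr(Z\ge T).
$$
The cycle lengths are i.i.d. copies of $Z\wedge T$, and each is independent of the age at the start of its cycle. After the first cycle, that age has mean $m(T)-(T-1)p_T$. As in [1], averaging (3) gives the cost
$$
J(T)=m(T)-(T-1)p_T+\frac{s(T)+\lambda p_T}{m(T)}.\tag{4}
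$$
Let $V_{\rm th}=\inf_{T\in\mathbb N}J(T)\ge V_{\rm b}$. Since $Tp_T\le m(T)\le T$ and $s(T)\le Tm(T)/2$, we have $J(T)\le 3T/2+\lambda/T$. Taking $T=\lceil\sqrt\lambda\rceil$ gives
$$
V_{\rm th}\le4\sqrt\lambda\qquad(\lambda\ge1).\tag{5}
$$

### B. Phase Selection Policy

By choosing when to offload, a scheduler also chooses which future inputs it will sample. Let $\lambda\ge16$ and let $d\le\sqrt\lambda$ be a positive integer. Let $F_{d,\nu}$ put mass $1-\nu$ on $d$ and mass $\nu$ on $\lceil\lambda\rceil$.

Divide time into blocks of $(R+1)d$ slots. In the block starting at slot $b$, call a phase $j\in\{1,\ldots,d\}$ *good* if $Z_{b+j+id}=d$ for all $0\le i<R$. If there is a good phase, the policy picks one and offloads only in slot $b+j-1$. Otherwise it offloads in every slot of the block.

A good phase yields $R$ consecutive deliveries of age $d$, and the next offload follows within $2d-2$ slots. Hence $a_n+\frac12\le3d$ at all times. The phases use disjoint sets of slots, so all of them fail with probability at most $\exp(-d(1-\nu)^R)$. Therefore, under $F_{d,\nu}$,
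$$
V_w\le3d+\frac{\lambda}{Rd}+\lambda e^{-d(1-\nu)^R}\qquad(w\ge Rd).\tag{6}
$$

## IV. The Value of Predictions

We bound $V_0$ from below by the standard verification argument for average costs [12]. For $h:\mathbb N\to\mathbb R$, define
$$
Q_h(y,x)=\min\Big\{yx+\phi(x)+h(x),\ \min_{1\le L\le x}[yL+\phi(L)]+\lambda+h(1)\Big\}.\tag{7}
$$

**Lemma 1.** *If $h$ is bounded and $\mathbb E\,Q_h(y,Z)\ge h(y)$ for all $y\in\mathbb N$, then $V_0\ge g$.*

*Proof.* Consider a cycle that begins in slot $n$, lasts $L$ slots and leaves age $Y'$. Its cost minus $gL$ is at least $Q_h(a_n,Z_n)-h(Y')$. Summing over cycles, the cost of the first $N$ slots is at least
$$
gN-\lambda-2\sup|h|+\sum_{n<N}\mathbf 1\{z_n=0\}\big(Q_h(a_n,Z_n)-h(a_n)\big).
$$
With lookahead $0$, the state $(a_n,z_n)$ is independent of $Z_n$. So each summand has nonnegative mean. ∎

For example, take $F_{d,\nu}$, $h=0$ and $g\le\sqrt\lambda$. Then $Q_h(y,d)\ge-gd$ and $Q_h(y,\lceil\lambda\rceil)\ge\lambda-g^2/2$, so
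$$
\nu(\lambda-g^2/2)\ge gd\quad\Longrightarrow\quad V_0\ge g.\tag{8}
$$

### A. Predicting the Current Service Time

**Theorem 1.** *For every $F$ and every $\lambda>0$,*
$$
V_{\rm th}\le\frac{e}{e-1}\,V_0 .
$$
*Moreover, $\sup_F V_{\rm b}/V_0\to e/(e-1)$ as $\lambda\to\infty$.*

*Proof.* Let $g=V_{\rm th}/c$. We must show that $V_0\ge g$, and we may assume $g>3/2$. Write $\bar x=x\wedge g$ and
$$
\begin{gathered}
m=m(g),\qquad s=s(g),\qquad q=\Pr(Z>g),\\
D=gm-s-m^2,\qquad \Lambda=\lambda-(g-1)m.
\end{gathered}\tag{9}
$$
Lemma 4 in Appendix A settles the case $D\le0$, so assume $D>0$. Lemma 5 then shows that $\Lambda>g^2/2$, and that $\Xi=D/(1-s/\Lambda)$ satisfies
$$
q(\Lambda-\tfrac12)\ge c\,\Xi,\tag{10}
$$
$$
D+\alpha g(m+\delta)-\delta(2m+\delta)\ge c\,\Xi\qquad\text{for }0\le\delta\le\sqrt{2q\Xi}.\tag{11}
$$

We first reduce the claim to a lower bound on the tail of $Z$. Define
$$
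k(x)=\tfrac12(x-g)_+^2+(x-g)_+,\qquad \Psi(v)=\mathbb E[k(Z)\wedge v],\qquad h(y)=m\bar y-\frac{\Psi(\Lambda)}{2\Lambda}\bar y^2 .
$$
Since $yx\ge\bar y\bar x+(x-\bar x)$, we have $yx+\phi(x)\ge\bar y\bar x+\phi(\bar x)+k(x)$. For $L\le x$,
$$
yL+\phi(L)\ge\bar y\bar x+\phi(\bar x)-\int_{\bar L}^{\bar x}(t+\bar y-g)\,dt\ \ge\ \bar y\bar x+\phi(\bar x)-\bar y^2/2 .
$$
Also $\lambda+h(1)\ge\Lambda+h(x)$. Substituting these bounds into (7) gives
$$
Q_h(y,x)\ge\bar y\bar x+\phi(\bar x)+h(x)+\min\{k(x),\Lambda-\bar y^2/2\}.
$$
The minimum is at least $(1-\bar y^2/(2\Lambda))(k(x)\wedge\Lambda)$. Taking expectations,
$$
\mathbb E\,Q_h(y,Z)\ge h(y)-D+(1-s/\Lambda)\Psi(\Lambda).
$$
By Lemma 1, it suffices to prove $\Psi(\Lambda)\ge\Xi$.

Suppose that $\Psi(\Lambda)<\Xi$, and let $\Lambda'=\Lambda-\frac12>0$. We claim that every integer $T>g$ with $k(T-1)<\Lambda'$ satisfies
$$
\Lambda'p_T+\mathbb E\,k(Z\wedge(T-1))\ge c\,\Xi.\tag{12}
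$$
For $T=\lfloor g\rfloor+1$, this is (10). For larger $T$ we have $T-g\ge1$ and $(T-g)^2/2=k(T-1)+\frac12<\Lambda$. Hence $X=((Z\wedge T)-g)_+$ satisfies
$$
X^2/2\le k(Z)\wedge\Lambda,\qquad X^2/2\le k(Z\wedge(T-1))+\tfrac12\mathbf 1\{Z\ge T\}.\tag{13}
$$
Let $\delta=\mathbb EX$. The first bound and the Cauchy–Schwarz inequality give $\delta^2\le q\,\mathbb EX^2\le2q\Xi$.

Now $m(T)=m+\delta$ and $s(T)=s+g\delta+\mathbb EX^2/2$. From $J(T)\ge cg$, (4) and (11),
$$
\begin{aligned}
p_T\big(\lambda-(T-1)m(T)\big)&\ge cg\,m(T)-m(T)^2-s(T)\\
&=D+\alpha g(m+\delta)-\delta(2m+\delta)-\mathbb EX^2/2\\
&\ge c\,\Xi-\mathbb EX^2/2 .
\end{aligned}
$$
Since $m(T)\ge m\ge1$ and $T-g\ge1$, the left side is at most $p_T(\Lambda-1)$. The second bound in (13) now gives (12).

If $k(T-1)<v<k(T)$, then $\Psi'(v)=p_T$ and $\Psi(v)\ge\mathbb E\,k(Z\wedge(T-1))$. So (12) gives $\Lambda'\Psi'+\Psi\ge c\,\Xi$ almost everywhere on $(0,\Lambda')$. This is the differential inequality of ski rental. As $\Psi$ is Lipschitz and $\Psi(0)=0$, it yields
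$$
\Psi(\Lambda)\ge\Psi(\Lambda')\ge c\,\Xi\,(1-e^{-1})=\Xi .
$$
This contradiction proves the upper bound.

For sharpness, we adapt the exponential lower bound for ski rental. Let $\nu=\lambda^{-3/4}$. Let $Z=1$ with probability $1-\nu$, and otherwise let $Z=\lceil U\rceil$, where $U>0$ and $U^2/2$ is exponential with mean $\lambda$. Then $\mathbb EZ=1+o(1)$, and for every $T$,
$$
s(T)+\lambda p_T\ge\nu\big(\mathbb E[(U\wedge T)^2]/2+\lambda\Pr(U>T)\big)=\nu\lambda .
$$
Given its seed and its past, a blind policy handles the cycle starting in slot $n$ with some threshold $T\le N-n$ that does not depend on $Z_n$. Each cycle therefore has conditional mean cost at least $\nu\lambda$ and conditional mean length at most $\mathbb EZ$. Summing over cycles gives $V_{\rm b}\ge\nu\lambda/\mathbb EZ$.

With lookahead $0$, offload in the first slot of a cycle if $Z_n^2/2>\lambda$, and complete the update otherwise. Averaging (3) gives
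$$
V_0\le\mathbb EZ+\tfrac12+\mathbb E[(Z^2/2)\wedge\lambda]=(1-e^{-1})\nu\lambda+O(1).
$$
Since $\nu\lambda\to\infty$, the ratio $V_{\rm b}/V_0$ tends to $c$. ∎

### B. Predicting All Future Service Times

**Theorem 2.** *As $\lambda\to\infty$, both $\sup_FV_{\rm th}/V_\infty$ and $\sup_FV_0/V_\infty$ equal $(\frac12+o(1))\ln\lambda$.*

The upper bound rests on the next lemma, which is proved in Appendix B. It implies that if every timeout is expensive, then long stretches of cheap local service are exponentially rare.

**Lemma 2.** *For each $\epsilon\in(0,\frac18]$ there is a constant $K_0$, independent of $F$, with the following property. If $K,\lambda\ge K_0$ and $0<g\le(1-2\epsilon)V_{\rm th}/K$, then $g^2\le2\epsilon\lambda$ and $\mathbb E\,e^{-K\phi(Z)/\lambda}\le1$.*

*Proof of Theorem 2.* Since $V_0\le V_{\rm th}$, it suffices to bound $V_0/V_\infty$ from below and $V_{\rm th}/V_\infty$ from above. Write $\ell=\ln\lambda$.

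For the lower bound, take $F_{d,\nu}$ with $d=\lceil\sqrt\lambda/\ell^3\rceil$ and $\nu=\ell^{-4}$. Let $R$ be the largest integer with $d(1-\nu)^R\ge\ell$, so that $R=(\frac12+o(1))\ell^5$. Then (6) gives $V_\infty\le(2+o(1))\sqrt\lambda/\ell^2$. Applying (8) with $g=(1-1/\ell)\nu\lambda/d$ gives $V_0\ge(1-o(1))\sqrt\lambda/\ell$.

For the upper bound, let $\epsilon,K,g$ be as in Lemma 2. The *chain* from slot $n$ is defined by $n_0=n$ and $n_{i+1}=n_i+Z_{n_i}$. Let
$$
G_n=\sup_{r\ge0}\Big(-\sum_{i<r}\phi(Z_{n_i})\Big).
$$
The service times along a chain are i.i.d., so $\exp(-\frac K\lambda\sum_{i<r}\phi(Z_{n_i}))$ is a nonnegative supermartingale starting at $1$. The maximal inequality gives $\Pr(G_n>t)\le e^{-Kt/\lambda}$. Hence
$$
\mathbb E(G_n-t)_+\le\frac\lambda K\,e^{-Kt/\lambda}\qquad(t\ge0).\tag{14}
$$

Fix any policy and a horizon $N$. The *gain* of a cycle is $gL$ minus its cost. It is at most $-\phi(L)\le gL$. Call a cycle a *break* if it is offloaded or if $L>2\sqrt\lambda$. An offloaded cycle has gain at most $g^2/2-\lambda$. If $L>2\sqrt\lambda$, then $g\le L/4$, and so $\phi(L)\ge L^2/4>\lambda$. Every break thus has gain at most $-(1-\epsilon)\lambda$.

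Cut the sequence of cycles after each break, and call the pieces *runs*. The cycles of a run begin at slots $n_0<\cdots<n_r$ that follow the chain from $n_0$, with gaps of at most $2\sqrt\lambda$. For each $i\le r$,
$$
\text{gain of the run}\le g(n_i-n_0)+G_{n_i}\mathbf 1\{i<r\}-(1-\epsilon)\lambda.\tag{15}
$$

Now choose
$$
K=\frac{\ell}{2(1-2\epsilon)},\qquad g=\frac{(1-2\epsilon)V_{\rm th}}K,\qquad B=\lfloor\epsilon\lambda/g\rfloor .
$$
By (5), $B/\sqrt\lambda\to\infty$ uniformly in $F$. *Mark* slot $n$ if $(n\bmod B)\le2\sqrt\lambda$. For large $\lambda$, the marked slots have density at most $6g/(\epsilon\sqrt\lambda)$.

A run cannot step over an interval of marked slots. So if no $n_i$ is marked, then $n_r-n_0\le B$, and (15) with $i=r$ shows that the gain is negative. Otherwise the first marked $n_i$ satisfies $n_i-n_0\le B$, and the gain is at most $G_{n_i}-(1-2\epsilon)\lambda$. Different runs use different marked slots. The total gain is therefore at most
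$$
\sum_{n<N\text{ marked}}\big(G_n-(1-2\epsilon)\lambda\big)_+ ,
$$
whatever the policy. By (14), each term has mean at most $\sqrt\lambda/K$. Dividing by $N$ gives $V_\infty\ge g\,(1-6/(\epsilon K))$. Thus, uniformly in $F$,
$$
\frac{V_{\rm th}}{V_\infty}\le\frac{(1+o(1))\ln\lambda}{2(1-2\epsilon)^2}.
$$
Letting $\epsilon\to0$ completes the proof. ∎

### C. Finite Lookahead

**Theorem 3.** *For $\lambda\ge1$ and $w\in\{0,1,\ldots,\infty\}$, both $\sup_FV_{\rm th}/V_w$ and $\sup_FV_0/V_w$ are within absolute constant factors of*
$$
1+\min\{w/\sqrt\lambda,\ \ln\lambda\}.
$$

*Proof.* For the lower bound, let $H=\lfloor\min\{w/(2\sqrt\lambda),(\ln\lambda)/8\}\rfloor$. Since $V_0/V_w\ge1$, we may assume that $H$, and hence $\lambda$, exceeds a large constant. Take $F_{d,\nu}$ with $d=\lceil\sqrt\lambda/H\rceil$ and $\nu=1/H$, and let $R=H^2$. Then $Rd\le2H\sqrt\lambda\le w$ and
$$
d(1-\nu)^R\ge de^{-2H}\ge\lambda^{1/4}/H\ge\ln\lambda .
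$$
So (6) gives $V_w\le8\sqrt\lambda/H$, while (8) gives $V_0\ge\sqrt\lambda/3$. Hence $V_0/V_w\ge H/24$.

For the upper bound, (5) and $V_w\ge3/2$ cover any bounded range of $\lambda$. For large $\lambda$, Theorem 2 gives $V_{\rm th}/V_w=O(\ln\lambda)$. It remains to prove the bound $O(1+w/\sqrt\lambda)$ for large $\lambda$ and finite $w$. Apply Lemma 2 with $\epsilon=1/8$, $K=\max\{K_0,2\}$ and
$$
g=\min\Big\{\frac{3V_{\rm th}}{4K},\ \frac{\lambda}{4(w+2\sqrt\lambda)}\Big\}.
$$
Let $n'$ be the first slot at or after $n+w$ on the chain from $n$. Consider a run that starts at $n$. If $n'$ is one of its slots $n_i$, then $n'-n\le w+2\sqrt\lambda$. Otherwise $n_r-n<w$. In both cases, (15) bounds its gain by $G_{n'}-5\lambda/8$.

The seed and $Z_0,\ldots,Z_{n+w-1}$ determine both $n'$ and whether a run starts at $n$. Given these variables, $G_{n'}$ has mean at most $\lambda/K\le\lambda/2$ by (14). Summing over $n<N$ shows that the expected total gain is nonpositive, so $V_w\ge g$. By (5),
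$$
V_{\rm th}/V_w\le\max\{4K/3,\ 32+16w/\sqrt\lambda\}.\qquad∎
$$

## V. Conclusions and Future Work

We measured the worst-case value of perfect service time predictions in timely offloading with i.i.d. service times. Predicting the current input saves at most a fraction $1/e$ of the cost of the best fixed timeout. Unbounded gains require a lookahead of more than order $\sqrt\lambda$ slots, which lets the scheduler time its offloads so that it later samples easy inputs. Even with unlimited lookahead, the gain is at most a factor $(\frac12+o(1))\ln\lambda$.

The distributions that show sharpness depend on $\lambda$ and are not geometric. We also do not claim that $e/(e-1)$ is the best bound on $V_{\rm th}/V_{\rm b}$. Natural extensions include noisy predictions, service times that are correlated across slots, and random MEC latency.

## Appendix

### A. Lemmas for Theorem 1

We use the notation (9), with $g>3/2$ and $J(T)\ge cg$ for all $T$. Define
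$$
\theta=\lfloor g\rfloor+1-g,\qquad \eta=m-(g-1)q,\qquad W=D+\alpha gm=cgm-m^2-s .
$$
Note that $\eta=\mathbb E[Z\mathbf 1\{Z\le g\}]+q$. We have
$$
1\le\eta\le m\le g,\qquad m^2\le2s\le gm,\qquad 0<\theta\le\min\{1,g-1\}\le\alpha g .
$$
In particular, $W\ge(c-\frac32)gm>0$.

**Lemma 3.** *We have $q>0$ and $\Lambda\ge W/q-\theta(\eta-\frac35)$.*

*Proof.* For $T=g+\theta$ we have $p_T=q$, $m(T)=m+\theta q$, $s(T)=s+\theta q(g+\theta/2)$ and $m(T)-(T-1)p_T=\eta$. So $J(T)\ge cg$ rearranges to
$$
q\big[\Lambda+\theta(\eta+\theta/2-\alpha g)\big]\ge W .
$$
Finally, $\theta/2-\alpha g\le-\frac12-(\alpha-\frac12)g<-\frac35$. ∎

**Lemma 4.** *If $D\le0$, then $V_0\ge g$.*

*Proof.* Let $\rho=g-s/m\in[g/2,m]$, $\sigma=m-\rho\in[0,g/2]$ and $\kappa=\rho/m\le1$. Then $(1-\kappa)g\ge\sigma$ and $W=m(\alpha g-\sigma)$. Also $m/q=g-1+\eta/q\ge g-1+\eta$. By Lemma 3,
$$
\begin{aligned}
\lambda-(g-1)\rho&\ge(\alpha g-\sigma)(g-1+\eta)+(g-1)\sigma-\theta(\eta-\tfrac35)\\
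&=\alpha g^2-\sigma\eta+(\alpha g-\theta)(\eta-1)-\tfrac25\theta\\
&\ge g^2/2-\sigma g-\tfrac14 ,
\end{aligned}\tag{16}
$$
where we used $(\alpha-\frac12)g^2>0.18$.

Take $h(y)=\rho\bar y$. We claim that $Q_h(y,x)\ge\kappa\bar y\bar x+\phi(\bar x)+\rho\bar x$. At $x=Z$ the right side has mean $h(y)$, so Lemma 1 then applies.

The claim is immediate for the first term of (7). For the second, replacing $y,L$ by $\bar y,\bar L$ can only decrease that term. So it suffices to show
$$
\lambda\ge\rho(\bar x-1)+\bar y(\kappa\bar x-L)+\phi(\bar x)-\phi(L)\tag{17}
$$
for real $1\le L\le\bar x\le g$ and $1\le\bar y\le g$. The right side is convex in $\bar x$ and affine in $\bar y$, so we check the endpoints.

- If $\bar x=L$, it is at most $\rho(L-1)-(1-\kappa)L\le\max\{0,(g-1)\rho-\sigma\}$.
- If $\bar x=g$ and $\bar y=1$, it equals $(g-1)\rho-(1-\kappa)g+(g-L)-(g-L)^2/2\le(g-1)\rho+\frac12-\sigma$.
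- If $\bar x=\bar y=g$, it equals $(g-1)\rho+(\kappa-\frac12)g^2-L^2/2\le(g-1)\rho+g^2/2-\sigma g-\frac12$.

Since $(g^2/2-\sigma g)-(\frac12-\sigma)=(g-1)(\frac{g+1}2-\sigma)>\frac14$, inequality (16) implies (17) in all three cases. ∎

**Lemma 5.** *If $D>0$, then $\Lambda>g^2/2$, and (10) and (11) hold.*

*Proof.* From $qg^2\le2s<2m(g-m)\le g^2/2$ we get $q<\frac12$. Since $Z^2\ge Z$, we have $2s\ge qg^2+\eta-q$. Also $W/(2s)\ge\alpha$. Hence
$$
\frac Wq\ge\frac{W}{2s}\Big(g^2+\frac{\eta-q}q\Big)\ge\frac{g^2W}{2s}+2\alpha\big(\eta-\tfrac12\big).
$$
Lemma 3 now gives
$$
\Lambda\ge g^2W/(2s)\ge\alpha g^2>g^2/2.\tag{18}
$$

To prove (11), measure $m,\delta$ in units of $g$, and $s,D,W,\Lambda,\Xi$ in units of $g^2$. Let $P=m(1-m)=s+D$ and $t=s/P\in(0,1)$. Since $P\le\frac14$ and $P^2\le\frac4{27}m$,
$$
W=P(1-t)+\alpha m\ge P^2(7.92-4t).
$$
By (18), $s/\Lambda\le2s^2/W\le t^2/(3.96-2t)$. Therefore
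$$
\Xi-D=D\,\frac{s/\Lambda}{1-s/\Lambda}\le s\,\frac{t(1-t)}{3.96-2t-t^2}\le\frac s9.\tag{19}
$$
The last step is equivalent to $8t^2-11t+3.96\ge0$, which holds because the discriminant is negative.

In these units $q\le2s$. So $\delta^2\le2q\Xi$ implies
$$
\delta^2\le4s(P-8s/9)\le\tfrac98P^2 .
$$
Thus $\delta\le1.061P$ and $\delta-\alpha\le-0.316$. Using $m=D+s+m^2$, inequality (11) becomes
$$
\alpha(s+m^2)-c(\Xi-D)\ge\delta(2m+\delta-\alpha).
$$
By (19) and $s\ge m^2/2$, the left side is at least $0.4s+0.58m^2\ge0.78m^2$. The right side is at most
$$
1.061\,m(1-m)(2m-0.316)_+\le1.061\cdot0.73\,m^2<0.78m^2 .
$$
Here we used $2m^2-1.586m+0.316\ge0$, whose discriminant is also negative. This proves (11).

We return to the original units, in which $m\ge1$. By (19),
$$
W=cD+\alpha(s+m^2)\ge c\,\Xi+\alpha m^2\ge c\,\Xi+m/2 .
$$
Lemma 3 gives $q(\Lambda-\frac12)\ge W-q\eta\ge W-m/2$, and (10) follows. ∎

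### B. Proof of Lemma 2

The expectation increases with $g$, so we may take $g=(1-2\epsilon)V_{\rm th}/K$. By (5), $g\le4\sqrt\lambda/K$, which gives $g^2\le2\epsilon\lambda$ for large $K$. Throughout, "large" depends only on $\epsilon$.

Let $T=\lceil\epsilon\sqrt\lambda\rceil$ and
$$
f(x)=V_{\rm th}(x\wedge T)-\tfrac32(x\wedge T)^2-\lambda\mathbf 1\{x\ge T\}.
$$
From (4) and $m(T)^2\le2s(T)$, we have $V_{\rm th}\,m(T)\le3s(T)+\lambda p_T$. That is, $\mathbb Ef(Z)\le0$. It therefore suffices to show that for all $x\in\mathbb N$,
$$
e^{-K\phi(x)/\lambda}-1\le(1-\epsilon)f(x)/\lambda.\tag{20}
$$

Suppose $x<T$, so that $x<\epsilon\sqrt\lambda$. Put $u=Kgx/\lambda$ and $v=Kx^2/(2\lambda)$. Then $u-v\le Kg^2/(2\lambda)\le8/K$. For large $K$,
$$
\begin{aligned}
e^{u-v}-1&=e^{u-v}(1-e^{-u})-(1-e^{-v})\\
&\le e^{8/K}u-\tfrac12(v\wedge1)\\
&\le(1-\epsilon)V_{\rm th}\,x/\lambda-\tfrac32x^2/\lambda ,
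\end{aligned}
$$
which implies (20).

Suppose $x\ge T$. For large $K$ we have $g\le x/4$, so $\phi(x)\ge\epsilon^2\lambda/4$. The left side of (20) is then at most $e^{-K\epsilon^2/4}-1\le\epsilon/2-1$. For large $\lambda$ we have $\frac32T^2\le2\epsilon^2\lambda$, so the right side is at least $-(1-\epsilon)(1+2\epsilon^2)\ge\epsilon/2-1$. This proves (20). ∎
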